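# Separating generalized domino-parity inequalities is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that it is EXPTIME-complete to decide whether a point of the subtour polytope violates a generalized domino-parity (GDP) inequality of Cook, Espinoza, and Goycoolea (2010), when neither the number of handles nor the support graph is restricted. The class therefore has no polynomial-time separation algorithm, even if P = NP. Handles and teeth may be repeated and are counted with multiplicity. For some $c>0$ and infinitely many $n$, we construct a point on $n$ cities that violates a GDP inequality, but none with fewer than $2^{2^{n^c}}$ handles. We also show that $2^{2^{O(n)}}$ handles always suffice, and that computing the GDP bound is PSPACE-hard under Turing reductions.

## 1 Introduction

Consider the symmetric traveling salesman problem (TSP) on a complete graph $G=(V,E)$ with $n$ nodes. We write $\delta(S)$ for the edges leaving a node set $S$, $E(S)$ for the edges inside $S$, and $E(S:T)$ for the edges between disjoint sets $S$ and $T$. The *subtour polytope* consists of the vectors $x\geq0$ with $x(\delta(S))\geq2$ for all $\emptyset\neq S\subsetneq V$, with equality when $|S|=1$. Cutting-plane codes strengthen this relaxation by further classes of inequalities. The *separation problem* for a class asks for a member violated by a given point $x^*$.

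Letchford [12] extended the comb inequalities to the domino-parity inequalities, and separated these in polynomial time when the support graph of $x^*$ is planar. Cook, Espinoza, and Goycoolea [4] extended the class to several handles. Their *generalized domino-parity* (GDP) inequalities include the clique-tree, bipartition, and star inequalities. Their algorithm is polynomial for planar support graphs when the numbers of handles, of large teeth, and of halves per tooth are fixed. For non-planar graphs they suggest adapting the method of Carr [2], which separates bipartition inequalities with a fixed number of handles and teeth.

On the negative side, Finet and Drouin-Touchette [7] recently proved that detecting a violated comb is NP-complete, noting that this does not automatically transfer to larger classes. Eisenbrand [6] proved NP-completeness for Chvátal–Gomory cuts of general integer programs. Lodi, Ralphs, and Woeginger [13] showed, outside the TSP, that finding a maximally violated inequality can reach the second level of the polynomial hierarchy.

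In this article we prove that detecting a violated GDP inequality is EXPTIME-complete, with no restriction on the handles or the support graph. Membership in the TSP polytope itself is in NP. Thus, unless NP = EXPTIME, the GDP relaxation is harder to recognize than the polytope it relaxes. Our support graphs are not planar.

The reason for this behavior is that a GDP inequality eliminates one hidden variable for each domino. Teeth bound these variables from above, and handles bound them from below. A node of large degree takes part in exponentially many dominoes, so a domino can record the tape of a Turing machine, and a single inequality can record an entire computation.

Encoding derivations as linear inequalities goes back to Dobkin, Lipton, and Reiss [5], and the exponential jump for succinctly described instances to Papadimitriou and Yannakakis [14]. Kolaitis and Panttaja [11] proved an analogous EXPTIME-completeness result for consistency tests in constraint satisfaction. Our chains are related to the exclusive-or gadget of Garey, Johnson, and Tarjan [8] and to the ladders in [7].

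Section 2 describes the hidden variables. Section 3 converts a computation into a system of rules, and Section 4 converts the rules into a fractional solution. Section 5 analyzes all teeth that are tight for the construction. Section 6 proves the main results.

## 2 Generalized domino-parity inequalities

### 2.1 Definitions

A *domino* is a pair $\{A,T\}$ with $\emptyset\neq A\subsetneq T\subsetneq V$. Its *semicut* is $E(A:T\setminus A)$.

Consider $\hat T=\{T_1,\dots,T_k,T\}$, where $k\geq0$, $\emptyset\neq T\subsetneq V$, and each $\{T_j,T\}$ is a domino, with semicut $E_j$. The sets $T_j$ are the *halves*. A collection of halves divides $T$ into *atoms*, the maximal sets of nodes that none of them separates. We call $\hat T$ a *non-degenerate multi-domino* if, for every $r$, any $r$ halves have at least $r+1$ atoms, and we then set $\beta=1$. It is a *degenerate multi-domino* if the halves partition $T$, and we then set $\beta=k/(k-1)$. Its *weight* at $x$ is

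$$w(\hat T)=\beta\,(x(\delta(T))-2)+\sum_{j=1}^k(x(E_j)-1).$$

A *handle* is a node set $H$, possibly empty, with an associated list of dominoes of odd length. Its *remainder* $F$ is the symmetric difference of $\delta(H)$ and the semicuts in the list.

An *$h$-parity inequality* consists of a list of multi-dominoes, called *teeth*, and $h$ handles, with each half of each tooth associated to exactly one handle. Teeth and handles may be repeated. In the form given by [4, Lemma 5], the inequality is

$$\sum_{\hat T}w(\hat T)+\sum_{i=1}^h(x(F_i)-1)\geq0.\tag{1}$$

The left side is its *slack*. The GDP inequalities are the $h$-parity inequalities for all $h$. Every tour satisfies them [4, Theorem 2].

### 2.2 A system with one variable per domino

Given $x$, consider the following constraints on variables $p(d)$ indexed by dominoes:

$$\sum_{j=1}^k p(\{T_j,T\})\leq w(\hat T)\quad\text{for every non-degenerate }\hat T,\tag{2}$$

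$$x(F)+\sum_{j=1}^r p(d_j)\geq1\quad\text{for every handle with list }d_1,\dots,d_r.\tag{3}$$

**Lemma 1.** *Let $x$ belong to the subtour polytope.*

*(a) If some $p$ satisfies (2), and satisfies (3) with right side $1-\theta$, then every $h$-parity inequality has slack at least $-\theta h$.*

*(b) If no $p\geq0$ satisfies (2) and (3), then $x$ violates a GDP inequality with $2^{2^{O(n)}}$ handles.*

*(c) For rational $x$, deciding whether some GDP inequality is violated is in EXPTIME.*

Proof: Deleting one half from a degenerate multi-domino leaves a non-degenerate one. Adding the $k$ resulting constraints (2) and dividing by $k-1$ shows that (2) also holds for degenerate teeth. Summing over the teeth and handles of (1) gives (a).

When $p\geq0$, we may delete from a handle any sublist of even length whose semicuts have empty symmetric difference. So it suffices to use lists of at most $|E|+1$ distinct dominoes. The system then has at most $3^n$ variables and $2^{O(n^3)}$ constraints, with 0-1 coefficients.

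If it is infeasible, Farkas' lemma gives multisets of teeth and handles for which the left side of (1) is negative, and in which each domino occurs at least as often in teeth as in handles. Choose an extreme ray of the cone of multipliers. By Cramer's rule we may assume that at most $3^n+1$ multiplicities are nonzero, each at most $(3^n)!$.

Associate halves to handles accordingly. Delete a surplus half if $x(E_j)\geq1$. Otherwise give it an empty handle of its own, which adds $x(E_j)-1$ to the slack. Neither operation increases the slack, so (b) holds. By (a) and (b), solving the linear system proves (c). □

### 2.3 Multi-dominoes and 2-factors

We identify a 2-factor with its incidence vector $y$, and say that $y$ *avoids* $D\subseteq E$ if $y(D)=0$. For non-degenerate $\hat T$, define

$$s(y)=|T|-1-k-y(E(T))+\sum_{j=1}^k\lceil y(E_j)/2\rceil.$$

By the degree equations, the weight of $\hat T$ at $y$ is

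$$w(\hat T)=2s(y)+|\{j:y(E_j)\text{ is even}\}|.\tag{4}$$

Suppose the subgraph $y[T]$ induced by $T$ has $\gamma$ components, $\ell$ of which are cycles. Let $K=\{j:y(E_j)=0\}$. The halves in $K$ have at most $\gamma$ atoms, so $|K|\leq\gamma-1$. Moreover,

$$s(y)=(\gamma-1-|K|)+\sum_{j\notin K}(\lceil y(E_j)/2\rceil-1)-\ell.\tag{5}$$

Thus a tour has $s(y)\geq0$, with equality exactly when it avoids $\gamma-1$ semicuts and has $y(E_j)\leq2$ for all $j$.

A *split* is a subset of $T$ up to complementation. Splits form a vector space over GF(2) under symmetric difference. If the halves are linearly independent, we call $\hat T$ *independent*. It is then non-degenerate. If also $s(y)=0$ for a tour $y$, the halves in $K$ are a basis of the splits that $y[T]$ does not cross.

**Lemma 2.** *Let $\hat T$ be non-degenerate. There are a set $K\subseteq\{1,\dots,k\}$ and independent multi-dominoes, with functions $s_1,\dots,s_r$, whose semicuts together form a list $(E'_j:j\notin K)$ with $E'_j\subseteq E_j$, such that every 2-factor satisfies*

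$$s(y)\geq\sum_i s_i(y)+\sum_{j\notin K}\left(\left\lceil\tfrac{y(E_j)}2\right\rceil-\left\lceil\tfrac{y(E'_j)}2\right\rceil\right)+\sum_{j\in K}\left(\left\lceil\tfrac{y(E_j)}2\right\rceil-\tfrac{y(E_j)}2\right).$$

Proof: Start with $K=\{1,\dots,k\}$. While some pair of nodes is separated by exactly one half in $K$, delete that half and record the pair. Let $B_1,\dots,B_r$ be the atoms of the final $K$, so that $r\geq|K|+1$.

The pair recorded for a deleted half $T_j$ lies in one atom $B_i$. Make $T_j\cap B_i$ a half on $B_i$. In any nonempty collection of these halves, the pair of the one deleted first is separated by that one alone. The halves on $B_i$ are therefore independent.

Every edge between different atoms lies in at least two semicuts indexed by $K$. So $y$ has at most $\sum_{j\in K}y(E_j)/2$ such edges. The inequality now follows from the definition of $s$. □

## 3 Programs and rules

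### 3.1 Programs

A *program* has an integer $m\geq3$, a finite set of *labels* including $p_0$ and $p_1$, and a list of instructions. A *configuration* is a pair $(p,\sigma)$, where $p$ is a label and $\sigma\in\{0,1\}^m$. Instructions are of two kinds.

- A *step* $(p,q,i,u,v)$ has $p\neq q$ and $i\geq3$. From $(p,\sigma)$ with $\sigma_i=u$, it derives $(q,\sigma')$, where $\sigma'$ is $\sigma$ with bit $i$ set to $v$.
- A *join* $(p,p',q)$ derives $(q,\sigma)$ from $(p,\sigma)$ and $(p',\sigma)$.

Let $\sigma^0=(1,1,0,\dots,0)$. The *axiom* is $(p_0,\sigma^0)$ and the *target* is $(p_1,\sigma^0)$. A *derivation* is a finite tree of instructions with the axiom at every leaf. The size of a program counts $m$ in unary.

### 3.2 Statements and rules

There are *cells* $1,\dots,m,1',\dots,m'$. A *type* has a set of cells and a set of *tags*. We use the following types.

- Each label is a type, with cells $1,\dots,m$.
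- Each join $(p,p',q)$ has types $\mathrm{copy}_\ell$ for $1\leq\ell\leq m$, with cells $1',\dots,\ell',\ell+1,\dots,m$. Put $\mathrm{copy}_0=p'$.
- The same join has types $\mathrm{check}_\ell$ for $0\leq\ell<m$, with cells $1,\dots,m,(\ell+1)',\dots,m'$. Put $\mathrm{check}_m=q$.
- The *final* type has the single cell 1.

Each type has one tag of its own, except that $\mathrm{check}_0$ has instead the two tags of $p$ and $\mathrm{copy}_m$.

The set $\Omega$ of *outcomes* consists of a special element $o$, all tags, and all pairs $(j,u)$ with $j$ a cell and $u\in\{0,1\}$. A *statement* is a subset of $\Omega$ consisting of the tags of a type and one pair $(j,u)$ for each of its cells. We identify configurations with statements. The two statements of final type are $W_0$ and $W_1$, where $(1,u)\in W_u$.

A *rule* consists of statements $\alpha,\alpha'$ and a nonempty set $J$ of *free cells*, which hold 0 in both. Its *application* to $I\subseteq J$ has *premise* and *conclusion*

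$$\alpha_I=\alpha\,\Delta\,(I\times\{0,1\}),\qquad\alpha'_I=\alpha'\,\Delta\,(I\times\{0,1\}).$$

In the first three kinds of rules below, all unmentioned cells are free.

- Each step gives a rule from $p$ to $q$ that replaces $(i,u)$ by $(i,v)$.
- For each join, $\ell$, and $u$, a rule from $\mathrm{copy}_{\ell-1}$ to $\mathrm{copy}_\ell$ replaces $(\ell,u)$ by $(\ell',u)$.
- For each join, $\ell$, and $u$, a rule from $\mathrm{check}_{\ell-1}$ to $\mathrm{check}_\ell$ replaces $(\ell,u),(\ell',u)$ by $(\ell,u)$.
- The *final rule* has $J=\{1\}$ and $\alpha'=W_0$, and $\alpha_{\{1\}}$ is the target.

A join is simulated by copying one configuration to the primed cells, taking the disjoint union with the other, and checking the cells in turn. This gives the following lemma.

**Lemma 3.** *If the target is derivable, there is a finite rooted tree of applications with these properties. The final rule occurs only at the root, with $I=\{1\}$. Each premise is the disjoint union of the conclusions of its children and, possibly, the axiom. If the program has no joins, the tree can be chosen of at most exponential size.* □

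The *variables* are the following subsets of $\Omega$: the *channels* $\{j\}\times\{0,1\}$, the statements $\alpha$ and $\alpha'$ of each rule, the axiom, and $W_1$. Each is nonempty and omits $o$.

**Lemma 4.** *Let $Z$ be a positive integer such that the target has no derivation with fewer than $Z$ uses of joins. Put $\theta=1/Z$. There is a function $\varphi:2^\Omega\to[0,1]$ such that:*

*(a) $\varphi(X\cup X')\leq\varphi(X)+\varphi(X')$;*

*(b) $\varphi(X)=0$ if $X$ is empty, contains $o$, is a variable, or equals $\alpha\Delta\alpha'$ for a rule;*

*(c) $\varphi(\alpha'_I)\leq\varphi(\alpha_I)+\theta$ for every application;*

*(d) the target has value 1.*

Proof: We define a cost $g$ and take $\varphi=\min(1,g/Z)$. Put $g(p,\sigma)=0$ unless $\sigma_1=\sigma_2=1$. In that case let $g(p,\sigma)$ be the least number of joins in a derivation of $(p,\sigma)$, or $\infty$ if there is none.

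For a join $(p,p',q)$, a copy statement spelling $\sigma$ costs $g(p',\sigma)$. A statement of type $\mathrm{check}_\ell$, $\ell<m$, costs 0 if cells $i$ and $i'$ disagree for some $i>\ell$. Otherwise it costs $g(p,\sigma)+g(p',\sigma)$, where $\sigma$ occupies the unprimed cells. The cost is 0 for $W_0$, $W_1$, the empty set, and sets contained in no statement. All other sets cost $\infty$.

For (a), only two incomparable statements inside a common statement need consideration. By their tags, they are the $p$ and $\mathrm{copy}_m$ parts of a $\mathrm{check}_0$ statement, whose cost is at most the sum of theirs.

For (b), a non-final rule prescribes only one position. So in its statements $\alpha$ and $\alpha'$, position 1 or 2 holds 0, and both cost 0. The statements of the final rule and the axiom also cost 0. No statement contains $o$, a channel, or all the tags of $\alpha\Delta\alpha'$.

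An application raises the cost by at most 1, which gives (c). Part (d) is the assumption on $Z$. □

## 4 A fractional solution for a program

### 4.1 The support graph

Let $\Omega^+=\Omega\cup\{\omega^*\}$ for a new outcome $\omega^*$. In this construction we extend each variable $Y$ by putting $\omega^*\in Y$ exactly when $(1,0)\in Y$, with two exceptions: $\omega^*\notin W_0$ and $\omega^*\in W_1$.

The graph consists of disjoint *gadgets* and *cliques*. A gadget edge is either *fixed*, that is, present at every outcome, or *governed* by a variable $Y$. In the latter case it is present exactly on $Y$ or exactly off $Y$. A gadget node may be *attached* to one clique, meaning that it is joined to all nodes of that clique. Edges with an end in a clique are *hub edges*. There is a distinguished clique $Q_0$.

**Stations.** A *link* is a path of three edges with two inner nodes of its own. Its middle edge is fixed. Its two *outer edges* are present at the same outcomes, at which we call the link present. For each rule we build a gadget with nodes $a,b,c$, attached to $Q_0$, and the following links:

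- an *input link* from $c$ to $a$, present on $\alpha$;
- an *output link* from $c$ to $b$, present off $\alpha'$;
- for each $j\in J$, a *channel link* from $a$ to $b$, present on channel $j$.

At $o$ only the output link is present. For $j\in J$, the links present at $(j,0)$ are channel $j$ and the input link. Those at $(j,1)$ are channel $j$ and the output link. At a tag of $\alpha$, the input link is present and no channel is. Consequently,

$$\text{each link is present at some outcome of }\Omega\text{ where any given other link of its station is absent.}\tag{6}$$

**Chains.** For each variable $Y$ we build a gadget on nodes $u_1,\dots,u_{2R},u'_1,\dots,u'_{2R}$. The edges $u_iu'_i$ are fixed. The edges $u'_{2i-1}u'_{2i}$ and $u_{2i}u_{2i+1}$ are present on $Y$. The edges $u_{2i-1}u_{2i}$ are present off $Y$.

The four nodes with indices $2i-1,2i$ form a *square*. The nodes $u'_i$ are *taps*. They have degree 2 on $Y$ and degree 1 off $Y$. We take $R$ large enough to supply the taps used below, and attach $u_1$, $u_{2R}$, and all unused taps to $Q_0$.

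**Cliques.** For each inner node of each link, create a clique. Attach to it this node and a new tap of the variable governing the link.

Call a set of variables a *relation* if the number of them containing $\omega$ has the same parity for all $\omega\in\Omega^+$. Relations form a vector space over GF(2). For each member of a basis, create a clique and attach to it a new tap of each variable in the relation.

**Connectors.** For $Q\neq Q_0$, the sum of $2-\deg_\omega(v)$ over the nodes $v$ attached to $Q$ has a parity independent of $\omega$. Here $\deg_\omega$ counts present gadget edges. Make this sum even by adding 20 or 21 *connectors*. Each is a gadget consisting of one fixed edge, with one end attached to $Q$ and the other to $Q_0$.

Give every clique $N=2n_0+|\Omega|+60$ nodes, where $n_0$ is the number of gadget nodes. This completes a graph $G^*$ on $n$ nodes, constructed in polynomial time.

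### 4.2 Tours

At $\omega\in\Omega$, the present edges divide the gadget nodes into paths, possibly single nodes, called *strands*. An *$\omega$-tour* is a tour of $G^*$ whose gadget edges are exactly those present at $\omega$. These tours, for all $\omega\in\Omega$, are the *regular* tours.

At $\omega^*$, the present edges form strands and exactly one cycle $C$, which is the whole station of the final rule. An *exceptional factor* is a 2-factor of $G^*$ with these gadget edges that consists of $C$ and one other cycle.

**Lemma 5.** *Exceptional factors exist, and the following hold for every $\omega\in\Omega$.*

*(a) Consider at most six disjoint paths, each a strand or a path on at most seven nodes of one clique. Some $\omega$-tour contains them in any prescribed cyclic order.*

*(b) Let $T$ have at most two nodes in each clique. Some $\omega$-tour has no hub edge in $E(T)$. If a hub edge $e\in E(T)$ belongs to an $\omega$-tour, then some $\omega$-tour has $e$ as its only hub edge in $E(T)$.*

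Proof: Form a multigraph with a vertex for each clique and an edge for each strand, joining the cliques to which its ends are attached. It is connected and has even degrees. An Euler tour becomes an $\omega$-tour when we distribute the nodes of each clique among its visits, at least one per visit. At $\omega^*$ this gives an exceptional factor.

For (a), add the prescribed clique paths as loops. Join successive prescribed edges through $Q_0$, using at most two fresh connectors each time. The resulting closed trail uses at most 18 connectors. The remaining edges therefore form a connected spanning eulerian graph, whose Euler tour we insert into the trail.

For (b), give each visit at least two nodes outside $T$, and insert the nodes of $T$ into the interiors of different visits. To obtain $e$, instead place its clique ends so as to create that edge and no other. □

### 4.3 The point

Let $x^\omega$ be the average of all $\omega$-tours, or of all exceptional factors if $\omega=\omega^*$. By symmetry, each hub edge at an attached node $v$ has value $(2-\deg_\omega(v))/N$. The edges inside a clique share one value, determined by the degree equations. Define

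$$x^*=\frac{1-\varepsilon}{|\Omega|}\sum_{\omega\in\Omega}x^\omega+\varepsilon x^{\omega^*},\qquad\varepsilon=\frac1{2|\Omega|n^9}.$$

This point is computable in polynomial time and has a common denominator at most $2n^{13}$.

It lies in the subtour polytope. Indeed, the only cut violated by an exceptional factor is $\delta(V(C))$. An $o$-tour crosses that cut eight times, so its value at $x^*$ is at least $(1-\varepsilon)(2+6/|\Omega|)\geq2$.

For each $\omega\in\Omega$, choose at most $n^6$ $\omega$-tours, called *samples*, such that every polynomial of degree at most three vanishing on them vanishes on all $\omega$-tours. This is possible because there are at most $n^6$ monomials of such degree. The samples are used only in the analysis.

**Lemma 6.** *There is a probability distribution on regular tours and exceptional factors that has mean $x^*$, gives the exceptional factors total probability $\varepsilon$, and gives each sample probability at least $n\varepsilon$.*

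Proof: The convex hull of the $\omega$-tours is invariant under permutations within cliques. Its only invariant point is $x^\omega$, so this is its centroid. A $d$-dimensional convex body $K$ with centroid 0 satisfies $-K\subseteq dK$ (Minkowski and Radon; see [1]). Hence $x^\omega$ is a convex combination of $\omega$-tours in which any prescribed one has weight at least $1/(d+1)\geq n^{-2}$.

Average these combinations over the samples of $\omega$. In the resulting expression for $x^*$, each sample has weight at least $(1-\varepsilon)/(|\Omega|n^8)\geq n\varepsilon$. □

## 5 Properties of tight multi-dominoes

Fix $Z$, $\theta$, and $\varphi$ as in Lemma 4. For $D\subseteq E$, let $\mathrm{Ev}(D)$ be the set of $\omega\in\Omega$ having a sample $y$ with $y(D)$ even. Define $\mathrm{Od}(D)$ likewise for odd values. These two sets may overlap. Put

$$\eta(D)=\max\{0,\varphi(\mathrm{Ev}(D))-\theta\}-\varphi(\mathrm{Od}(D)).$$

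Call $D$ *thin* if $y(D)\leq2$ for all regular tours. For thin $D$, each parity condition on $y(D)$ is an equation of degree at most two. So Ev and Od are unchanged if we use all regular tours in place of the samples.

For a single edge $e$, the set $\mathrm{Od}(\{e\})$ is empty, is a variable, or contains $o$. Thus

$$\varphi(\mathrm{Od}(\{e\}))=0.\tag{7}$$

Lemma 4(b) also gives $\eta(D)\leq0$ whenever $o\in\mathrm{Ev}(D)$, or the parity of $y(D)$ is a function of one variable.

**Lemma 7.** *If $D'\subseteq D$ are thin and are avoided by the same regular tours, then $\eta(D)\leq\eta(D')$.*

Proof: A regular tour using an edge of $D\setminus D'$ has $y(D')=1$ and $y(D)=2$. Every other regular tour has $y(D')=y(D)$. With $U=\bigcup_{e\in D\setminus D'}\mathrm{Od}(\{e\})$, we get

$$\mathrm{Ev}(D)=\mathrm{Ev}(D')\cup U,\qquad\mathrm{Od}(D')=\mathrm{Od}(D)\cup U.$$

Apply (7) and Lemma 4(a). □

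A non-degenerate multi-domino is *tight* if $s(y)=0$ for every sample. By (5), the cubic $y(E_j)(y(E_j)-1)(y(E_j)-2)$ then vanishes on the samples, so each $E_j$ is thin. Since $\lceil t/2\rceil=t(3-t)/2$ for $t=0,1,2$, it follows that $s(y)=0$ for every regular tour.

Our aim is to prove that every tight multi-domino satisfies

$$\sum_{j=1}^k\eta(E_j)\leq s(y)\quad\text{for all exceptional factors }y.\tag{8}$$

**Lemma 8.** *If $\hat T$ is tight, every clique $Q$ has $|Q\cap T|\leq2$ or $|Q\setminus T|\leq3$.*

Proof: Otherwise some regular tour contains a path $v_1t_1v_2t_2v_3t_3v_4$ in $Q$, with $t_i\in T$ and $v_i\notin T$. Consider the halves whose semicuts this tour avoids. Reordering the five inner nodes lets us add any one edge $t_it_j$ to $y[T]$ and change nothing else in $y[T]$. This merges two components. By (5), exactly one of those halves separates $t_i$ from $t_j$.

There are thus three separations in total. But each half separates an even number of the three pairs, a contradiction. □

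### 5.1 Teeth containing most of a clique

**Lemma 9.** *If $\hat T$ is tight and $|Q\setminus T|\leq3$ for some clique $Q$, then (8) holds.*

Proof: No half has two nodes of $Q\cap T$ on each side, since an alternating path on four nodes would contradict thinness. Complementing halves within $T$, assume $|T_j\cap Q|\leq1$ for all $j$.

Call the strands of $o$ and the individual clique nodes *objects*. They partition $V$. Put $S=V\setminus T$.

Suppose $S$ meets two objects. By Lemma 5(a), some $o$-tour alternates these objects with two edges inside $Q\cap T$. The two edges lie in different components of $y[T]$. By tightness, these components are atoms of the halves whose semicuts $y$ avoids. Some half therefore separates the two edges, which is impossible. So $S$ lies in one object $O$.

Suppose $T_j$ meets $r\in\{1,2\}$ given objects other than $O$. Take an $o$-tour that alternates these objects and $O$ with edges inside $(Q\cap T)\setminus T_j$. It has $y(E_j)\geq2r$. By thinness, $T_j$ meets at most one object other than $O$. If it meets one, then $o\in\mathrm{Ev}(E_j)$.

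Otherwise $T_j\cup S\subseteq O$, and $y(E_j)\equiv y(E(T_j:S))\pmod2$. All non-fixed edges of $G^*$ within a strand of $o$ are governed by one variable. In both cases $\eta(E_j)\leq0$.

It remains to show that $s(y)\geq0$ for an exceptional factor $y$. The cycle $C$ is a concatenation of four objects, so $y[T]$ has a path in $C$ through three objects other than $O$. The other cycle of $y$ contains an edge inside $Q\cap T$. Neither this path nor this edge is contained in any $T_j$. Thus they lie in two components of $y[T]$ that no avoided semicut separates.

In (5) we therefore have $|K|\leq\gamma-2$. Also $\ell\leq1$, since $T\neq V$. Hence $s(y)\geq0$. □

### 5.2 Teeth containing little of every clique

**Lemma 10.** *If $\hat T$ is tight and independent, and $|Q\cap T|\leq2$ for every clique $Q$, then (8) holds.*

Proof: By (5), an exceptional factor has $s(y)\geq-1$, and has $s(y)\geq0$ unless $V(C)\subseteq T$. So it suffices to show that $\sum_j\eta(E_j)\leq0$, and that the sum is at most $-1$ when $V(C)\subseteq T$.

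Let $\Gamma$ be the graph on $T$ formed by the gadget edges, and put $E_j^\circ=E_j\cap E(\Gamma)$. For each $\omega\in\Omega$, choose an $\omega$-tour $y_\omega$ with no hub edge in $E(T)$. Every edge of $\Gamma$ belongs to some $y_\omega$. Tightness and independence give the following property.

> (∗) A split not crossed by $y_\omega[T]$ is a sum of halves in a unique way, and $y_\omega[T]$ crosses none of these halves.

*Step 1: Removing hub edges.* We claim that if $E_j^\circ\neq\emptyset$, the same regular tours avoid $E_j$ and $E_j^\circ$. Suppose an $\omega$-tour avoids $E_j^\circ$ and uses a hub edge $e\in E_j$. Let $t$ be a clique end of $e$.

The split $\{t\}$ is not crossed by any of the chosen tours. By (∗), it is a sum of halves $T_i$ with $E_i^\circ=\emptyset$. One of them has $e\in E_i$, and $i\neq j$. By Lemma 5(b), some regular tour induces $y_\omega[T]+e$ on $T$. It has one component fewer than $y_\omega[T]$, but avoids at least two fewer semicuts. This contradicts tightness.

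*Step 2: Passing to bonds.* A *bond* is a minimal nonempty cut. Each $T_j$ is a sum of splits whose cuts in $\Gamma$ are empty or are bonds contained in $E_j^\circ$. Replace the halves one at a time by such summands, preserving independence. Let $D_j\subseteq E_j^\circ$ be the cuts of the new halves in $\Gamma$.

The basis of splits uncrossed by $y_\omega[T]$ is replaced by equally many independent uncrossed splits. So (∗) still holds, and the same outcomes avoid $D_j$ and $E_j^\circ$.

If $E_j^\circ\neq\emptyset$, Step 1 and Lemma 7 give $\eta(E_j)\leq\eta(D_j)$. Otherwise $o\in\mathrm{Ev}(E_j)$, and $\eta(E_j)\leq0=\eta(D_j)$. It remains to bound $\sum_j\eta(D_j)$.

Note that the nonempty $D_j$ are linearly independent as edge sets. If some of them summed to zero, no $y_\omega[T]$ would cross the sum of the corresponding halves. By (∗), they would all be empty.

*Step 3: Bonds in a station.* A bond lies in one gadget. If $D_j$ contains a fixed edge $e$, then $\eta(D_j)\leq\eta(\{e\})=0$ by Lemma 7. We also have $\eta(D_j)\leq0$ if its edges are governed by one variable, or if they are all outer edges of channel links.

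Any two edges of a bond lie on a common cycle. So every remaining bond lies in a station for which $T$ contains the whole input link, the whole output link, and a nonempty set $I$ of whole channel links. Fix such a station, taking $I$ maximal.

These links form internally disjoint paths from $a$ to $b$, one of which passes through $c$. A bond of this subgraph has one edge on each path, or two edges on one path. This leaves three kinds of bonds, each having one outer edge from each listed link.

| Kind | Links | Parity | Bound |
|---|---|---|---|
| A | input and $I$ | $\mathrm{Od}=\alpha_I$, $o\in\mathrm{Ev}$ | $\eta=-\varphi(\alpha_I)$ |
| B | output and $I$ | $\mathrm{Ev}=\alpha'_I$ | $\eta\leq\varphi(\alpha_I)$ |
| C | input and output | $\mathrm{Ev}=\alpha\Delta\alpha'$ | $\eta\leq0$ |

The bounds follow from Lemma 4(b,c).

There is at least one $D_j$ of kind A. Indeed, $y_o[T]$ does not cross $\{a\}$. By (∗), some half that it does not cross separates $a$ from $b$. The bond of this half contains no fixed edge and no edge of the output link, so it has kind A.

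There is at most one $D_j$ of kind B. To see this, take one of the links under consideration, and apply (∗) to the split formed by its two inner nodes. Some $D_j$ in the expansion contains an outer edge of the link and is avoided whenever the link is absent. This bond contains no fixed edge and, by (6), no edge of another link. Since the link lies on a cycle, $D_j$ is exactly its pair of outer edges.

Two bonds of kind B differ by a sum of such pairs. They cannot both occur, by linear independence.

The bonds of these three kinds therefore contribute at most 0 in each station. If $V(C)\subseteq T$, the final station has $I=\{1\}$. There kind A contributes $-1$ by Lemma 4(d). Kind B contributes at most 0, since $\alpha'_I=W_1$ is a variable. □

**Proposition 11.** *Every tight multi-domino satisfies (8).*

Proof: Apply Lemma 2. At a regular tour, the left side is zero and all terms on the right are nonnegative, so all vanish. The independent multi-dominoes are therefore tight, and they satisfy (8) by Lemmas 8–10.

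For $j\in K$, the value $y(E_j)$ is even on all regular tours, so $\eta(E_j)=0$. For $j\notin K$, the same regular tours avoid $E_j$ and $E'_j$, so $\eta(E_j)\leq\eta(E'_j)$. At an exceptional factor we obtain

$$\sum_j\eta(E_j)\leq\sum_i s_i(y)\leq s(y).\qquad\square$$

## 6 The complexity of separating GDP inequalities

For a handle with remainder $F$ and semicuts $D_1,\dots,D_r$, define

$$f(y)=y(F)+|\{j:y(D_j)\text{ is even}\}|.$$

This is a positive odd integer for every 2-factor, because $r$ is odd and $y(\delta(H))$ is even. By (4), an inequality with non-degenerate teeth has, at $y$, the slack

$$2\sum_{\text{teeth}}s(y)+\sum_{\text{handles}}(f(y)-1).\tag{9}$$

### 6.1 Step 1: Building a violated inequality

In this subsection $y$ ranges over regular tours and exceptional factors. A *unit domino* is a fixed edge split into its ends, or a square split into its two fixed edges. Every $y$ uses exactly one edge of its semicut and has $s(y)=0$.

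**Lemma 12.** *Let $F_0$ be a set of gadget edges, and consider $r$ dominoes whose semicuts $D_j$ contain no hub edges. Suppose $y(F_0)+|\{j:y(D_j)\text{ is even}\}|=1$ for every $y$. Then these dominoes, together with some distinct unit dominoes, form the list of a handle with $f(y)=1$ for every $y$.*

Proof: Restrict all edge sets to $G^*$. Consider formal sums over GF(2) of edges and the constant 1. Work modulo the span of all cuts and all expressions $D+1$, where $D$ is the semicut of a unit domino. Congruences remain true when evaluated at any $y$.

Every fixed edge is congruent to 1. Choose a non-fixed edge $e_Y$ in the chain of $Y$. The squares and the cuts at $u_2,\dots,u_{2R-1}$ show that every non-fixed edge of the chain is congruent to $e_Y$ plus a constant.

Next take the cut around a clique $Q\neq Q_0$ together with its attached nodes. For the clique of an inner link node, it shows that the outer edge at that node is congruent to $e_Y$ plus a constant, where $Y$ governs the link. For the clique of a basis relation, it shows that the sum of the $e_Y$ in the relation is congruent to a constant. The same then holds for every relation.

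It follows that a sum of gadget edges with the same value at every $y$ is congruent to that value. In particular, $F_0+\sum_jD_j\equiv r+1$. So $F_0+\sum_jD_j$ is the sum of a cut $\delta(H)$ and the semicuts of $u$ distinct unit dominoes, where $r+u$ is odd. The resulting handle has a remainder that agrees with $F_0$ on $G^*$. □

**Proposition 13.** *If the target is derivable, some GDP inequality has slack $-2\varepsilon$ at $x^*$. If the program also has no joins, the inequality can be chosen with integer coefficients of polynomial encoding length.*

Proof: Take the tree of Lemma 3. For each application, form a tooth on the nodes of the input link, the output link, and the channel links in $I$ of its station. The halves are $\{a\}$, $\{b\}$, and the pair of inner nodes of each of these links. They are disjoint and omit $c$, so the tooth is non-degenerate.

Let $\lambda$ and $\mu$ indicate whether the input and output links are present. Let $\chi\in\{0,1\}$ count the present channels in $I$. Then

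$$s(y)=\left\lceil\frac{\lambda+\chi}2\right\rceil+\left\lceil\frac{\mu+\chi}2\right\rceil-\lambda-\mu-\chi.$$

This is zero if $\chi=0$ or $\lambda+\mu=1$. The only other case occurs at the root tooth and the outcome $\omega^*$, where $s(y)=-1$.

The semicut of $\{a\}$ is met evenly exactly off the premise. That of $\{b\}$ is met evenly exactly on the conclusion. That of a pair of inner nodes is always met evenly. We group the halves as follows.

- Each pair of inner nodes forms its own group, with $F_0=\emptyset$.
- The half $\{a\}$ of an application is grouped with the halves $\{b\}$ of its children. If the decomposition of its premise uses the axiom, $F_0$ is one chain edge present exactly on the axiom. Otherwise $F_0=\emptyset$.
- The half $\{b\}$ of the root forms its own group, with $F_0$ one chain edge present exactly off $W_1$.

Each group satisfies the hypothesis of Lemma 12 on $\Omega$. At $\omega^*$, a group of the second kind behaves as at $(1,0)$, since it involves neither $W_0$ nor $W_1$. For the last group, the semicut is met twice at $\omega^*$, and $\omega^*\in W_1$. So the hypothesis holds at $\omega^*$ too.

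Complete each group to a handle, adding its unit dominoes as new teeth. By (9), the slack is 0 at regular tours and $-2$ at exceptional factors. It is therefore $-2\varepsilon$ at $x^*$. The last assertion follows from the size bound in Lemma 3. □

### 6.2 Step 2: Bounding every slack

**Proposition 14.** *Let $Z$ be a positive integer such that the target has no derivation with fewer than $Z$ uses of joins. Then every $h$-parity inequality has slack at least $-h/Z$ at $x^*$.*

Proof: Draw $y$ from the distribution of Lemma 6. For a domino $d$ with semicut $D$, put

$$p(d)=\Pr[y(D)\text{ is even}]+2\varepsilon\,\eta(D).$$

We verify the hypotheses of Lemma 1(a).

*Teeth.* By (4), constraint (2) says that $\mathbb E\,s(y)\geq\varepsilon\sum_j\eta(E_j)$. For a tight multi-domino this follows from Proposition 11. Otherwise $s\geq1$ at some sample. Since $s\geq0$ at regular tours and $s\geq-1$ at exceptional factors, we get $\mathbb E\,s(y)\geq(n-1)\varepsilon$. This suffices, because $k\leq n-1$ and $\eta\leq1$.

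*Handles.* We must show that

$$\mathbb E f(y)+2\varepsilon\sum_j\eta(D_j)\geq1-\theta.$$

Let $\nu$ be the number of terms with $\eta(D_j)<0$. We may assume $\nu\geq1$. Each such term has $o\notin\mathrm{Od}(D_j)$, so $f\geq\nu$ on the samples of $o$.

If $f\neq1$ at some sample, then

$$\mathbb E f(y)-1\geq n\varepsilon\max\{2,\nu-1\}\geq2\varepsilon\nu,$$

which suffices because $\eta\geq-1$.

Otherwise $f=1$ on all samples, and so $\nu=1$. Say $\eta(D_1)<0$. A sample meets $D_1$ oddly exactly when it uses an edge of $F$ or meets another $D_j$ evenly. Hence

$$\mathrm{Od}(D_1)=\bigcup_{e\in F}\mathrm{Od}(\{e\})\ \cup\ \bigcup_{j>1}\mathrm{Ev}(D_j).$$

For $j>1$ we have $o\in\mathrm{Od}(D_j)$, and thus $\eta(D_j)=\max\{0,\varphi(\mathrm{Ev}(D_j))-\theta\}$. At most $|\Omega|$ of the displayed sets suffice to cover the union. By (7) and Lemma 4(a),

$$-\eta(D_1)\leq\varphi(\mathrm{Od}(D_1))\leq\sum_{j>1}\eta(D_j)+|\Omega|\theta.$$

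Since $\mathbb E f(y)\geq1$ and $2\varepsilon|\Omega|\leq1$, the required inequality follows. □

### 6.3 Step 3: The main results

**Theorem 15.** *Deciding whether a rational point of the subtour polytope violates a GDP inequality is EXPTIME-complete under polynomial-time many-one reductions. This holds even for points with a common denominator at most $2n^{13}$. In particular, the problem is not in P.*

Proof: Membership is Lemma 1(c). If the target of a program is derivable, $x^*$ violates a GDP inequality by Proposition 13. If it is not, Proposition 14 applies for every $Z$, and no inequality is violated. So it suffices to show that derivability is EXPTIME-hard.

Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space [3]. We may assume that its work tape is binary and initially zero, and that every existential move changes the state. We may also assume that a universal move has two successors with the tape unchanged, and that there is a unique accepting configuration, with zero tape.

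For a given input, store the work tape in bits $3,\dots,m$, and let the labels record the state and head positions. Reversed existential moves are steps, and reversed universal moves are joins. Take the accepting configuration as the axiom and the initial configuration as the target. The target is derivable exactly when the machine accepts.

The last assertion follows from the time hierarchy theorem [10]. □

Let $h(n)$ be the least number such that every point of the $n$-city subtour polytope that violates a GDP inequality violates one with at most $h(n)$ handles, counted with multiplicity.

**Theorem 16.** *We have $h(n)\leq2^{2^{O(n)}}$. There is a constant $c>0$ such that $h(n)\geq2^{2^{n^c}}$ for infinitely many $n$.*

Proof: The upper bound follows from Lemma 1(a,b).

For $m\geq4$, consider a machine that counts from 0 to $2^{m-2}-1$, erases its tape, and accepts. Before each increment, it branches universally into two identical configurations. Its program has size polynomial in $m$. The target is derivable, but every derivation uses at least $Z=2^{2^{m-3}}$ joins.

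By Proposition 13, $x^*$ violates some GDP inequality. Each $\beta$ has a denominator dividing $n!$, so every negative slack is at most $-1/(2n^{13}n!)$. By Proposition 14, every violated inequality has at least $Z/(2n^{13}n!)$ handles. Since $n$ is polynomial in $m$, the bound follows. □

Let $P_n$ be the set of points of the subtour polytope that satisfy all GDP inequalities.

**Corollary 17.** *Deciding whether the minimum of a given rational linear function over $P_n$ is at least a given rational number is PSPACE-hard under polynomial-time Turing reductions.*

Proof: A deterministic polynomial-space machine gives a program without joins. If it rejects, then $x^*\in P_n$. If it accepts, Proposition 13 puts $x^*$ at distance at least $2^{-\mathrm{poly}(n)}$ from $P_n$.

Work in the affine space of the degree equations. There the TSP polytope, and hence $P_n$, contains a ball of radius $2^{-\mathrm{poly}(n)}$ about the average of all tours. Move $x^*$ toward this center by a sufficiently small fraction of polynomial encoding length. The new point is inside $P_n$ in the first case and outside it in the second, each time with margin $2^{-\mathrm{poly}(n)}$.

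Weak separation distinguishes these cases. For a convex body contained in a ball of known radius, weak separation is solvable in polynomial time from a weak validity oracle [9, Theorem 4.4.4]. The stated problem supplies such an oracle. □

Cook, Espinoza, and Goycoolea [4] suggest accelerating their algorithm by restricting attention to halves with $x(\delta(T_j))<4$. For the full class this restriction does not remove the difficulty. In Proposition 13, every tooth is non-degenerate, its halves are pairwise disjoint, and each half has $x^*(\delta(T_j))=2$. Separation is therefore EXPTIME-hard for every subclass of the GDP inequalities that admits all such teeth with arbitrary handles.

Our results do not exclude a larger class of valid inequalities that is easier to separate. Nor do they settle the planar case, since Section 5 relies on large cliques. It would be interesting to know whether Theorems 15 and 16 remain true for planar support graphs.
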